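\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\pf}{\smallskip\noindent\textbf{Proof.} }

\title{L21 Matrix Factorization in High Dimensions:\\ A Sharp Transition from Learning to Memorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We describe the global minimizers of L21 matrix factorization on high-dimensional data. Under a deterministic conditioning bound with an optimal constant, every best rank-$k$ approximation copies $k$ data columns exactly. Under a stronger bound, the same holds for L21 semi-nonnegative factorization. For random data with a general covariance spectrum and $k=o(n)$, we prove a sharp rule: the optimum keeps the principal components whose eigenvalues exceed an explicit threshold, and spends its remaining rank on copying columns. For $m\times n$ white noise the transition is at $m=4n$. In taller matrices, L21 minimization entirely misses a range of signals that PCA detects. The results also explain the losses reported by Rhodes and Jiang for highly overdetermined random matrices.
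\end{abstract}

\section{Background}

Low-rank factorization compresses a data matrix by finding structure that its columns share. To limit the influence of outliers, many methods minimize the L21 loss, which sums the Euclidean errors of the columns without squaring them. This loss has been used for PCA \cite{r1pca} and for nonnegative factorization \cite{kong}. Rhodes and Jiang \cite{rj} applied it to semi-nonnegative factorization (SNF) \cite{dlj}. They proved that their updates decrease the objective, and reported large gains over the squared loss on matrices with many more rows than columns.

We ask what an optimal L21 factorization of such a matrix contains. The problem is NP-hard \cite{cw}, and worst-case approximation guarantees such as \cite{gf} do not describe the minimizer. Recovery theorems \cite{lz,lm} mainly concern inliers on or near a subspace. When the number of samples is at most proportional to the dimension and noise dominates each sample, PCA has an exact theory \cite{bs,bgn}. We know of no counterpart for the global L21 minimizer.

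The closest earlier results concern special cases in which the optimum passes through data points. This happens for hyperplanes \cite{sw}. It also happens for orthonormal columns, a fact that underlies the hardness proof of Clarkson and Woodruff \cite{cw}. Local optimality of data directions is studied in \cite{nnss}. We show that exact interpolation governs the global optimum throughout a high-dimensional phase, and we locate the boundary of that phase.

Section 2 describes the results. Section 3 proves the deterministic theorems, and Section 4 proves the phase transition. Section 5 compares the theory with the experiments of \cite{rj}.

\section{L21 Memorization}

Let $X\in\R^{m\times n}$ have columns $x_j$, and let $X_S$ be the submatrix with columns in $S$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\col$ for the column space. The loss of an approximation $Z$ is
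\[
L(Z)=\|X-Z\|_{2,1}=\sum_{j=1}^n\|x_j-z_j\|.
\]
We minimize $L$ over two closed sets,
\[
\cZ_k=\{Z:\operatorname{rank}Z\le k\},\qquad
\cZ_k^+=\overline{\{WH: W\in\R^{m\times k},\ H\in\R_+^{k\times n}\}},
\]
and call the minima $\OPT_k$ and $\OPT_k^+$. The second problem is L21 SNF. The objective in \cite{rj} also penalizes $\|W\|^2$, but the rescaling $(tW,H/t)$ with $t\to0$ removes the penalty. Along any minimizing sequence for that objective, the products $WH$ are therefore bounded, and their limit points minimize $L$ over $\cZ_k^+$.

\head{Definition.} $Z$ \emph{memorizes} column $j$ if $z_j=x_j$.

\medskip
For $X$ with independent columns, let $d_j$ be the distance from $x_j$ to the span of the other columns, and put
\[
\kappa(X)=\big\|X\diag(d_1,\dots,d_n)^{-1}\big\|^2 .
\]
This number equals $1$ for orthogonal columns and does not change when columns are rescaled. Theorems 1 and 2 show that, for every $k$, every minimizer memorizes $k$ columns. The condition is $\kappa<2$ for $\cZ_k$ and $\kappa<4/3$ for $\cZ_k^+$.

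For the phase transition we use the model
\begin{equation}\label{model}
x_j=\sum_{a=1}^m\sqrt{\sigma_a}\,\xi_{aj}\,v_a,\qquad \sum_a\sigma_a=1,\qquad \max_a\sigma_a\le C_0/n .
\end{equation}
Here $(v_a)$ is an orthonormal basis and $C_0$ is a constant. The $\xi_{aj}$ are independent and centered, with unit variance and uniformly bounded subgaussian norm. We let $n\to\infty$. The dimension $m$ and the covariance $\Sigma=\sum_a\sigma_av_av_a^T$ may depend on $n$ in any way that respects \eqref{model}. In particular, $m/n$ may diverge.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $C=XX^T$, with unit eigenvectors $u_j$, and define
\begin{equation}\label{threshold}
\boxed{\ \Lambda=2+n\tr\Sigma^2\ }
\end{equation}
The principal component $u_j$ lowers the loss by about $\lambda_j/2$, and a memorized column lowers it by about $\Lambda/2$. Theorem 3 shows that, for $k=o(n)$, every optimal subspace consists of the best $k$ choices of these two kinds. No column is partially fitted. Theorem 4 gives the corresponding result for L21 SNF.

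Both arguments use the familiar reweighting inequality that also underlies the updates in \cite{kong,rj}:
\begin{equation}\label{irls}
2(r'-r)\le (r'^2-r^2)/r\qquad (r>0).
\end{equation}

\section{Proof of Memorization}

Let $\cZ$ denote either $\cZ_k$ or $\cZ_k^+$.

\head{Lemma 1.} (i) $\cZ$ is closed under left multiplication by $m\times m$ matrices and under positive rescaling of columns. (ii) If $\operatorname{rank}Z\le k-1$, replacing one column of $Z$ by any vector gives a member of $\cZ$.

\pf Only (ii) for $\cZ_k^+$ needs an argument; compare \cite{gk}. Suppose column $i$ is to be replaced by $x$. Set that column to zero and write the result as $BA$, with inner dimension $k-1$. Let $g$ be the $i$th coordinate vector plus $\varepsilon\mathbf 1$. Then
\[
BA+xg^T=B(A+t\mathbf 1g^T)+(x-tB\mathbf 1)g^T ,
\]
and both right factors are nonnegative for large $t$. Let $\varepsilon\downarrow0$. $\square$

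\medskip
Assume that $\kappa=\kappa(X)<2$ and $1\le k\le n$. Let $Z$ minimize $L$ over $\cZ$, and let $S$ index its memorized columns. Independence gives $|S|\le k$. We suppose that $|S|<k$ and seek a contradiction. By Lemma 1(ii), $Z$ has rank $k$.

Divide $x_j$ and $z_j$ by $d_j$. Now $d_j=1$, $\|X\|^2=\kappa$, and $Z$ minimizes a weighted loss $\sum_jc_j\|x_j-z_j\|$ with $c_j>0$. For $j\notin S$ put
\[
e_j=x_j-z_j,\qquad r_j=\|e_j\|,\qquad w_j=c_j/r_j .
\]
Choose $i\notin S$ with the largest $w_i$, and scale the loss so that $w_i=1$. Write $e=e_i$ and $r=r_i$. Column $i$ then contributes $r^2$ to the loss. Since $d_i=1$, there is a unit vector $b$ with $\ip b{x_i}=1$ that is orthogonal to all other columns of $X$.

Let $\mathcal R$ be the space of vectors in the row space of $Z$ that vanish on $S$. It is nonzero, because $|S|<k$. Give it the inner product $\ip\rho{\rho'}_w=\sum_{j\notin S}w_j\rho_j\rho'_j$. For $\rho\in\mathcal R$ and $u\in\R^m$, Lemma 1(i) gives $Z+u\rho^T\in\cZ$. Differentiating the loss at $u=0$ yields
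\begin{equation}\label{normal}
\sum_{j\notin S}w_j\rho_je_j=0\qquad(\rho\in\mathcal R).
\end{equation}
Define $\pi\in\mathcal R$ by $\ip\pi\rho_w=\rho_i$ for all $\rho\in\mathcal R$, and put
\[
p=\pi_i=\|\pi\|_w^2,\qquad q=1-p,\qquad y=\sum_{j\notin S}w_j\pi_jx_j .
\]

\head{Lemma 2.} We have $0<p\le1$, $y\in\col Z$ and $y-z_i\in\col X_S$. Moreover,
\[
\|y\|^2\le\kappa p,\qquad \ip by=\ip b{z_i}=p,\qquad \ip be=q .
\]

\pf Since $p\ge w_i\pi_i^2=p^2$, we have $0\le p\le 1$. Since $w_j\le1$, we have $\|y\|^2\le\kappa\sum_jw_j^2\pi_j^2\le\kappa p$. By \eqref{normal}, $y=\sum_jw_j\pi_jz_j\in\col Z$. If $f\perp\col X_S$, then $Z^Tf\in\mathcal R$, so
\[
\ip fy=\ip\pi{Z^Tf}_w=\ip f{z_i}.
\]
Thus $y-z_i\in\col X_S$. The definition of $y$ gives $\ip by=p$, and the other two inner products follow.

Suppose that $p=0$. Then $r\ge\ip be=1$, and every vector of $\mathcal R$ vanishes at $i$. Take $\rho=Z^Ta\in\mathcal R$ with $\|\rho\|_w=1$, and put $y'=\sum_jw_j\rho_jx_j=\sum_jw_j\rho_jz_j$. Then $\|y'\|^2\le\kappa$ and $\ip a{y'}=1$. The map $I-y'a^T$ kills $y'\in\col Z$, so $(I-y'a^T)Z$ has rank at most $k-1$. Replace its $i$th column by $x_i$. The result lies in $\cZ$. By \eqref{irls} and \eqref{normal}, twice the change in loss is at most $\|y'\|^2-2r^2\le\kappa-2<0$, a contradiction. $\square$

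\medskip
We now construct competitors that memorize column $i$. Choose $a$ with $Z^Ta=\pi/p$. Then $a\perp\col X_S$ and $\ip a{z_i}=\ip ay=1$. Let $Z(u)$ be the matrix $(I+ua^T)Z$ with its $i$th column replaced by $x_i$.

\head{Lemma 3.} If $Z(u)\in\cZ$, then
\begin{equation}\label{J}
J(u):=2\ip eu+\frac qp\|u\|^2-2r^2\ge0 .
\end{equation}
In particular, suppose that $v\ne0$, $v\perp e$, and $Z(t(v+e)-v)\in\cZ$ for all $0<t<1$. Then
\begin{equation}\label{pivot}
r^2\le q^2(\|v\|^2+r^2).
\end{equation}

\pf The columns in $S$ do not change. By \eqref{irls}, twice the change in loss is at most
\[
-2r^2+\sum_{j\notin S\cup\{i\}}w_j\big(\|e_j-\pi_ju/p\|^2-r_j^2\big).
\]
Over this range of $j$ we have $\sum w_j\pi_je_j=-pe$ and $\sum w_j\pi_j^2=pq$. The expression therefore equals $J(u)$, which proves \eqref{J}.

Put $N=\|v\|^2+r^2$ and $s=1-t$. For $u=t(v+e)-v$ we get $pJ(u)=qNs^2-2sr^2+qr^2$. At $s=r/\sqrt N\in(0,1)$ this equals $2r^2(q-r/\sqrt N)$, and \eqref{pivot} follows. $\square$

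\head{Theorem 1.} Let $X$ have independent columns and $\kappa(X)<2$. For every $1\le k\le n$, every minimizer of $L$ over $\cZ_k$ memorizes exactly $k$ columns. The constant $2$ cannot be increased.

\pf We continue with the supposition $|S|<k$. Optimality makes $z_i$ the projection of $x_i$ onto $\col Z$, so $y\perp e$. For $u=t(y+e)-y$, the map $I+ua^T$ fixes $\col X_S$ and sends $y$ to $t(y+e)$. Hence the column space of $(I+ua^T)Z$ contains $x_i=(y+e)+(z_i-y)$, and $Z(u)\in\cZ_k$. Thus \eqref{pivot} holds with $v=y$.

Bessel's inequality for the unit vector $b$ gives $p^2/\|y\|^2+q^2/r^2\le1$. Therefore
\[
\frac{q^2(\|y\|^2+r^2)}{r^2}\le\|y\|^2-p^2+q^2<2p-p^2+q^2=1,
\]
which contradicts \eqref{pivot}.

For sharpness, fix $\lambda>2$ and take $n>\lambda$ unit vectors with pairwise inner products $\rho=(\lambda-1)/(n-1)$. Inverting the Gram matrix gives $\kappa=(\lambda-\rho)/(1-\rho)$, which tends to $\lambda$ as $n\to\infty$. The line through any column has loss $(n-1)\sqrt{1-\rho^2}$. The line through the mean has loss $\sqrt{n(n-1)(1-\rho)}$. The latter is smaller because $n<(n-1)(1+\rho)$. So for $k=1$, no minimizer memorizes a column. $\square$

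\head{Theorem 2.} Let $X$ have independent columns and $\kappa(X)<4/3$. For every $1\le k\le n$, every minimizer of $L$ over $\cZ_k^+$ memorizes exactly $k$ columns.

\pf Again suppose that $|S|<k$. Lemma 2 gives $z_i\ne0$, and optimality under rescaling of column $i$ gives $z_i\perp e$. For $u=tx_i-z_i$, the $i$th column of $(I+ua^T)Z$ is $tx_i$. Hence $Z(u)\in\cZ_k^+$ by Lemma 1(i). Now \eqref{pivot} with $v=z_i$ gives
\[
0<r^2\le q^2\|x_i\|^2\le\tfrac43q^2 .
\]
Write $e=qb+e_\perp$ and $y=pb+y_\perp$, with $e_\perp,y_\perp\perp b$. Then $\|e_\perp\|=qs/\sqrt3$ for some $s\in[0,1]$, and
\[
\|y_\perp\|^2\le\tfrac43p-p^2\le\tfrac13(1+q)^2 .
\]
The matrix $(I-ya^T)Z$ has rank at most $k-1$, so $Z(-y)\in\cZ_k^+$ by Lemma 1(ii). However,
\begin{align*}
J(-y)&\le-2pq+\tfrac23qs(1+q)+q\kappa-2q^2-\tfrac23q^2s^2\\
&=q\Big[\kappa-\tfrac43-\tfrac23(1-s)(1-qs)\Big]<0 .
\end{align*}
This contradicts \eqref{J}. $\square$

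\medskip
For random matrices we use the Hanson--Wright inequality \cite{rv}. If $\xi$ has independent coordinates distributed as in \eqref{model}, then
\begin{equation}\label{hw}
\Pr\big(|\xi^TB\xi-\tr B|>t\big)\le2\exp\big(-c\min\{t^2/\|B\|_F^2,\ t/\|B\|\}\big).
\end{equation}

\head{Corollary 1.} Let $X$ have i.i.d.\ entries from a fixed centered subgaussian law of unit variance, and let $n/m\to\delta>0$. With probability tending to one, the conclusion of Theorem 1 holds if $\delta<1/9$, and that of Theorem 2 holds if $\delta<1/49$. These conclusions hold simultaneously for all $k$ and all nonzero rescalings of the columns.

\pf We have $\|X\|^2/m\to(1+\sqrt\delta)^2$ \cite{ybk}. Conditioning on the other columns and applying \eqref{hw} gives $\min_jd_j^2/m\ge1-\delta-o(1)$. Hence $\kappa\le(1+\sqrt\delta)/(1-\sqrt\delta)+o(1)$. $\square$

\section{Proof of the Phase Transition}

Throughout this section $X$ follows \eqref{model} and $1\le k=o(n)$. Put $s=\lceil\sqrt{kn}\rceil$, so that $k=o(s)$ and $s=o(n)$. Let $\nu_n$ be the empirical eigenvalue distribution of $K=X^TX$. Let $\mu_n$ be the probability measure that puts mass $\sigma_a$ at $n\sigma_a$ for each $a$. It is supported in $[0,C_0]$ and has mean $\Lambda-2$.

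\head{Lemma 4.} There is a constant $C_1$ such that $\|C\|\le C_1$ with probability tending to one. For each integer $l\ge0$ and each $t>0$, with $g=n^{-1}\tr(K+t)^{-1}$, the following quantities tend to zero in probability:
\[
\max_{|A|\le s}\Big\|X_A^TC^lX_A-\Big(\int x^{l+1}d\nu_n\Big)I\Big\|,
\qquad 1-tg-\int\frac{g}{1+cg}\,d\mu_n(c).
\]

\pf For a fixed unit vector $a$, we can write $X_Aa=\Sigma^{1/2}\xi$ with $\xi$ as in \eqref{hw}. If $\|B\|=O(1)$, then the operator norm and the squared Frobenius norm of $\Sigma^{1/2}B\Sigma^{1/2}$ are both $O(1/n)$. Take $B=I$, all $n$ columns, and a $1/4$-net of at most $9^n$ vectors $a$. Then \eqref{hw} gives the norm bound.

Next let $C_A=C-X_AX_A^T$, which is independent of $X_A$. Apply \eqref{hw} with $B=C_A^l$, on the event $\|C_A\|\le C_1$. There are $e^{o(n)}$ pairs consisting of a set $|A|\le s$ and a net vector. Hence, uniformly in $A$,
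\[
X_A^TC_A^lX_A=\tr(\Sigma C_A^l)I+o(1)=\tr(\Sigma C^l)I+o(1).
\]
The second equality holds because $C^l-C_A^l$ has bounded norm and rank at most $ls$. Expanding $(C_A+X_AX_A^T)^l$ now shows that $X_A^TC^lX_A$ is within $o(1)$ of a scalar matrix that does not depend on $A$. Averaging over singletons identifies the scalar.

The last assertion is the Marchenko--Pastur equation \cite{mp}. We include the usual argument, since $m/n$ may diverge. Write $K=\sum_a\sigma_a\xi_a\xi_a^T$ with $\xi_a=(\xi_{aj})_j$, and put $g_a=n^{-1}\xi_a^T(K-\sigma_a\xi_a\xi_a^T+t)^{-1}\xi_a$. The Sherman--Morrison formula gives
\[
1-tg=\sum_a\frac{\sigma_ag_a}{1+n\sigma_ag_a}.
\]
By \eqref{hw} and interlacing, $\mathbb E|g_a-g|=O(n^{-1/2})$ uniformly in $a$. Since $x/(1+cx)$ is $1$-Lipschitz for $x\ge0$, the assertion follows. $\square$

\medskip
We may now argue deterministically. If a conclusion below failed with probability bounded away from zero along a subsequence, we could pass to a further subsequence on which Lemma 4 holds almost surely for all $l$ and all rational $t$. The conclusion would then fail infinitely often on some such realization. So we fix a realization and pass to subsequences freely.

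In particular, assume that $\mu_n\to\mu$ and $\nu_n\to\nu$, and write $\Lambda$ also for its limit. Put
\[
d\omega(x)=x\,d\nu(x),\qquad \lambda_+=\max\operatorname{supp}\nu,\qquad T(\lambda)=\int\frac{d\omega(x)}{\lambda-x}.
\]
By polynomial approximation, every continuous $f$ satisfies
\begin{equation}\label{rip}
X_A^Tf(C)X_A=\Big(\int f\,d\omega\Big)I+o(1)\qquad\text{uniformly in }|A|\le s .
\end{equation}
Also, $\lambda_j\ge\lambda_+-o(1)$ whenever $j=o(n)$.

We next introduce the function that measures the benefit of fitting one column with residual $r\in(0,1)$. Put $\beta(r)=(1-r)/r$ and $\zeta(r)=(1-r)^2/r$. Let $\lambda^*(r)$ be the top of the spectrum of the operator
\begin{equation}\label{operator}
f(x)\longmapsto xf(x)+\beta(r)\int f\,d\omega\qquad\text{on }L^2(\omega).
\end{equation}
As usual for rank-one perturbations \cite{bgn}, $\lambda^*$ is the solution of $\beta T(\lambda)=1$ in $(\lambda_+,\infty)$ if there is one, and equals $\lambda_+$ otherwise. Define
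\[
\gamma(r)=\lambda^*(r)-\zeta(r).
\]
The next lemma is the reason that partial fits are never optimal.

\head{Lemma 5.} The measure $\omega$ is a probability measure with mean $\Lambda-1$. The function $\gamma$ is continuous, $\gamma(0+)=\Lambda$, and
\[
\gamma(r)<\max(\Lambda,\lambda_+)\qquad(0<r<1).
\]
If $\lambda_+\le\Lambda$, then $\Var(\omega)<1$.

\pf Let $G(\lambda)=\int(\lambda-x)^{-1}d\nu(x)$ and $R(G)=\int(1-cG)^{-1}d\mu(c)$. Lemma 4 gives
\begin{equation}\label{mpeq}
T=\lambda G-1=GR(G)
\end{equation}
for $\lambda<0$, and hence on $\mathbb C\setminus[0,\infty)$ by analytic continuation.

Let $c_+=\max\operatorname{supp}\mu$. As in \cite{sc}, we have $c_+G(\lambda)<1$ for all $\lambda>\lambda_+$. Otherwise $G$ takes the value $1/c_+$ at some such $\lambda$, and has a real-analytic local inverse there. By \eqref{mpeq}, $R$ then extends analytically across $1/c_+$, with real values on the real axis. Stieltjes inversion shows that $\mu$ has no mass near $c_+$, which is false. So \eqref{mpeq} holds for $\lambda>\lambda_+$. It gives $\lambda T\to1$ as $\lambda\to\infty$, so $\omega$ has mass one.

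For $\lambda>\lambda_+$ define
\begin{equation}\label{Gamma}
\Gamma=\lambda-\frac1T+\frac1{1+T}=\frac{R-1}{GR}+R+\frac1{1+GR}.
\end{equation}
We claim that $\Gamma$ is a strictly convex function of $G$. Apply the Schur complement formula to multiplication by $c$ on $L^2(\mu)$, splitting off the constant function. This gives a finite positive measure $\mu'$ on $[0,c_+]$ with
\[
\frac{R-1}{GR}=\frac1G-\Big(\int\frac{d\mu(c)}{1/G-c}\Big)^{-1}
=\int c\,d\mu+\int\frac{G}{1-cG}\,d\mu'(c).
\]
So the first term of \eqref{Gamma} is convex.

For the other two terms, let primes on $R$ and $T$ denote derivatives in $G$, and put $\vartheta=1/(1+T)\in(0,1)$. We have $R\ge1$, $T'\ge R$ and $G\vartheta^2\le T\vartheta^2\le1/4$. Cauchy--Schwarz gives $RR''\ge2R'^2$. Hence
\[
(R+\vartheta)''=R''-(2R'+GR'')\vartheta^2+2T'^2\vartheta^3
\ge\frac{3R'^2}{2R}-2R'\vartheta^2+2R^2\vartheta^3>0,
\]
where the last step uses $2R'\vartheta^2\le R'^2/R+R\vartheta^4$. This proves the claim.

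As $G\downarrow0$, the second form of \eqref{Gamma} tends to $2+\int c\,d\mu=\Lambda$. Expanding the first form at $\lambda=\infty$ gives
\[
\Gamma=1+\int x\,d\omega+(\Var(\omega)-1)G+O(G^2).
\]
So $\omega$ has mean $\Lambda-1$. At the other endpoint, $\Gamma<\lambda$ gives $\limsup_{\lambda\downarrow\lambda_+}\Gamma\le\lambda_+$. Strict convexity now yields $\Gamma<\max(\Lambda,\lambda_+)$. If $\lambda_+\le\Lambda$, it also forces a negative derivative at $G=0$, which means $\Var(\omega)<1$.

Finally, $\gamma(r)$ is the value of $\Gamma$ at $\lambda^*(r)$ when $\lambda^*(r)>\lambda_+$, and $\gamma(r)<\lambda_+$ otherwise. The function $\lambda^*$ is continuous and tends to infinity as $r\downarrow0$. $\square$

\medskip
Let $F$ be a $k$-dimensional subspace minimizing $\sum_j\dist(x_j,F)$, and let $P$ project onto $F$. Put
\[
e_j=(I-P)x_j,\qquad r_j=\|e_j\|,\qquad S=\{j:r_j=0\},\qquad w_j=1/r_j\quad(j\notin S).
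\]
By \eqref{rip}, $\|x_j\|\to1$ uniformly. Since $\sum_j\|Px_j\|^2\le C_1k$, the set
\[
A=\{j:\|Px_j\|^2>2C_1k/s\}
\]
has at most $s/2$ elements. It contains $S$, and $w_j\to1$ uniformly outside it. By \eqref{rip}, $X_A$ is nearly an isometry, so $\ell=k-|S|\ge0$. Let $\Pi$ project onto $(\col X_S)^\perp$, and define
\[
F_0=F\cap(\col X_S)^\perp,\qquad M=\Pi\Big(\sum_{j\notin S}w_jx_jx_j^T\Big)\Pi .
\]
Applying \eqref{rip} to $S\cup\{i\}$ gives, for each fixed $l\ge 0$,
\begin{equation}\label{krylov}
\Pi C^lx_i=C^lx_i+o(1)\qquad\text{uniformly in }i\notin S .
\end{equation}

\head{Lemma 6.} The space $F_0$ is spanned by eigenvectors for the $\ell$ largest eigenvalues of $M$, and $P$ commutes with $M$. If $i\notin S$, $v\in F_0$ is a unit vector, and $h=\ip v{x_i}v+e_i$, then
\begin{align}
v^TMv-w_i\ip v{x_i}^2+2(1-r_i)&\ge\lambda_+-o(1),\label{release}\\
v^TMv-h^TMh/\|h\|^2&\ge r_i.\label{capture}
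\end{align}

\pf Compare $F$ with the other $k$-dimensional subspaces that contain $\col X_S$. By \eqref{irls}, $F_0$ maximizes the trace of $M$ among $\ell$-dimensional subspaces of $(\col X_S)^\perp$. Since $M$ vanishes on $\col X_S$, the first sentence follows.

Now let $i$ be any index. Let $v\in F$ be a unit vector orthogonal to $x_j$ for all $j\in S\setminus\{i\}$, and let $u$ be a unit vector orthogonal to $F\cap v^\perp$. For $F'=(F\cap v^\perp)\oplus\R u$, optimality and \eqref{irls} give
\begin{equation}\label{exchange}
0\le2\big(\dist(x_i,F')-r_i\big)+\sum_{j\notin S\cup\{i\}}w_j\big(\ip v{x_j}^2-\ip u{x_j}^2\big).
\end{equation}
For \eqref{release}, choose $u$ orthogonal to $F$ and $x_i$ with $u^TCu\ge\lambda_{k+2}$, and use $w_j\ge1/\|x_j\|$. For \eqref{capture}, choose $u=h/\|h\|$. Then $x_i\in F'$ and $\ip u{x_i}^2=\ip v{x_i}^2+r_i^2$. $\square$

\head{Lemma 7.} We have $r_j\to1$ uniformly in $j\notin S$.

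\pf In each of the two cases below, $i\notin S$ depends on $n$, and we write $x=x_i$, $e=e_i$ and $w=w_i$.

\emph{Small residuals.} Suppose that $r_i\to0$. Then $i\in A$. Let $b\in\col X_A$ satisfy $\ip bx=1$ and $\ip b{x_j}=0$ for the other $j\in A$. By \eqref{rip}, $b=x+o(1)$. Since $\Pi b=b$ and the weights outside $A$ tend to one, \eqref{krylov} gives
\begin{equation}\label{Mb}
Mb=w\Pi x+Cx-x+o(1),\qquad b^TMb=w+\Lambda-2+o(1).
\end{equation}
Next, $\ip be=r_i^2+\ip{b-x}e=o(r_i)$. Hence $w\ip{Pb}x^2=w(1-\ip be)^2=w+o(1)$. We also have $\|Pb\|\to1$, and $(Pb)^TM(Pb)\le b^TMb$ because $P$ commutes with $M$. So $v=Pb/\|Pb\|\in F_0$ satisfies
\begin{equation}\label{excess}
v^TMv-w\ip vx^2\le\Lambda-2+o(1).
\end{equation}
Together with \eqref{release}, this gives $\lambda_+\le\Lambda$. By Lemma 5, $\Var(\omega)<1$.

We now derive the opposite inequality. Since $v^TMe=0$, inequality \eqref{capture} rearranges to $e^TMe\le r_i^2(v^TMv-w\|h\|^2)$. By \eqref{excess}, $e^TMe\le\Lambda r_i^2$ for large $n$. Fix $t>0$, and let $E$ be the spectral projection of $M$ for $[0,t]$. It commutes with $P$, so $Ee=(I-P)E\Pi x$ and
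\[
w^2\|E\Pi x\|^2\ge w^2\|Ee\|^2\ge1-\Lambda/t .
\]
By \eqref{Mb}, $wE\Pi x=MEb-E(Cx-x)+o(1)$. The right side is bounded and $w\to\infty$, so $Ex$, $Eb$ and $MEb$ all tend to zero. The same identity then gives
\[
w\|E\Pi x\|\le\|Cx-(\Lambda-1)x\|+o(1)=\sqrt{\Var(\omega)}+o(1).
\]
Letting $t\to\infty$ yields $\Var(\omega)\ge1$, a contradiction. Thus all the weights $w_j$, and hence $\|M\|$, are bounded.

\emph{Intermediate residuals.} Suppose that $r_i\to r\in(0,1)$, and write $\beta=\beta(r)$. We have $i\in A$ and
\[
M=\Pi\Big(C+\sum_{j\in A\setminus S}(w_j-1)x_jx_j^T\Big)\Pi+o(1).
\]
The weights are bounded, so \eqref{rip} and \eqref{krylov} give $MC^lx=(C+\beta xx^T)C^lx+o(1)$ for each $l$. By induction, the moments $x^TM^lx$ converge to the moments of the operator \eqref{operator} at the constant function. For every $\varepsilon>0$, the component of $x$ in the eigenspaces of $M$ above $\lambda^*(r)+\varepsilon$ therefore tends to zero.

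Take $v=P\Pi x/\|P\Pi x\|\in F_0$. Since $P$ commutes with $M$ and $\|P\Pi x\|^2\to1-r^2>0$, we get $v^TMv\le\lambda^*(r)+o(1)$. Here $h=\Pi x$, so $h^TMh/\|h\|^2\to\Lambda-1+\beta$. Note that
\[
\zeta(r)=\frac{1-r^2}{r}-2(1-r)=\beta-1+r .
\]
Thus \eqref{release} gives $\gamma(r)\ge\lambda_+$, and \eqref{capture} gives $\gamma(r)\ge\Lambda$. This contradicts Lemma 5. $\square$

\head{Theorem 3.} Let $X$ follow \eqref{model}, let $1\le k=o(n)$, and let $\Lambda$ be given by \eqref{threshold}. Fix $\varepsilon>0$. With probability tending to one, the following hold for every $k$-dimensional subspace $F$ that minimizes $\sum_j\dist(x_j,F)$. Here $S=\{j:x_j\in F\}$ and $\ell=k-|S|\ge 0$, while $P$ and $P_0$ project onto $F$ and $F\cap(\col X_S)^\perp$.
\begin{enumerate}
\item[(a)] Every column that is not memorized satisfies $\|Px_j\|\le\varepsilon$.
\item[(b)] If $\ell\ge1$, then $\lambda_\ell\ge\Lambda-\varepsilon$. If $\ell<k$, then $\lambda_{\ell+1}\le\Lambda+\varepsilon$.
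\item[(c)] For every $j\le\ell$, $(\lambda_j-\lambda_{\ell+1})\,\big\|(I-P_0)[u_1,\dots,u_j]\big\|\le\varepsilon$.
\item[(d)] $\big|\OPT_k-\sum_{j=1}^n\|x_j\|+\frac12\sum_{j=1}^k\max(\lambda_j,\Lambda)\big|\le\varepsilon k$.
\end{enumerate}

\pf Part (a) is Lemma 7, which also gives $M=\Pi C\Pi+o(1)$.

Fix $\eta>0$. Let $U$ collect the eigenvectors of $C$ with eigenvalues at least $\lambda_++\eta$, and let $D$ be the diagonal matrix of these eigenvalues. Apply \eqref{rip} to a nonnegative $f$ that vanishes on $[0,\lambda_+]$ and equals one from $\lambda_++\eta$ onward. This gives $\|X_S^TU\|\to0$, so $MU=UD+o(1)$. Interlacing gives $\lambda_{j+k}\le\lambda_j(\Pi C\Pi)\le\lambda_j$, and $\lambda_{2k+1}\ge\lambda_+-o(1)$. Since $\eta$ is arbitrary, these facts imply
\[
\lambda_j(M)=\lambda_j+o(1)\qquad\text{uniformly in }j\le k+1 .
\]

For (c), put $Y=(I-P_0)[u_1,\dots,u_j]$. If $\lambda_j\ge\lambda_++\eta$, then
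\[
\lambda_j\|Y\|\le\|Y\diag(\lambda_1,\dots,\lambda_j)\|=\|MY\|+o(1)\le\lambda_{\ell+1}\|Y\|+o(1).
\]
Otherwise $\lambda_j-\lambda_{\ell+1}\le\eta+o(1)$. This proves (c).

For (b), first let $\ell\ge1$. Use \eqref{capture} with any $i\notin S$ and with $v\in F_0$ an eigenvector for $\lambda_\ell(M)$. Then $h=x_i+o(1)$, so $\lambda_\ell-(\Lambda-1)\ge1-o(1)$.

Next let $\ell<k$, and pick $i\in S$. By \eqref{rip}, there is a unit vector $v=x_i+o(1)$ in $\col X_S$ orthogonal to the other memorized columns. It satisfies $\sum_{j\notin S}w_j\ip v{x_j}^2=\Lambda-2+o(1)$. Let $u\perp F$ be a unit eigenvector for $\lambda_{\ell+1}(M)$. Then \eqref{exchange} gives $0\le2+(\Lambda-2)-\lambda_{\ell+1}+o(1)$.

For (d), use $\|x_j\|-r_j=\|Px_j\|^2/(\|x_j\|+r_j)$ and Lemma 7 to get
\[
2\sum_j(\|x_j\|-r_j)=|S|+\tr(PC)+o(k).
\]
By \eqref{rip}, $\tr((I-\Pi)C)=|S|(\Lambda-1)+o(k)$. Also $\tr(P_0C)=\sum_{j\le\ell}\lambda_j+o(k)$. The right side is therefore $|S|\Lambda+\sum_{j\le\ell}\lambda_j+o(k)$, and (b) completes the proof. $\square$

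\medskip
To pass to semi-nonnegative factorization, we need a version of this description for nearly optimal subspaces. Put $N_k(t)=\#\{j\le k:\lambda_j\le t\}$.

\head{Lemma 8.} Let $F$ be any $k$-dimensional subspace whose residuals $r_j=\dist(x_j,F)$ satisfy $\sum_jr_j\le\OPT_k+o(k)$. For each $\varepsilon\in(0,1/2)$, only $o(k)$ residuals lie in $[\varepsilon,1-\varepsilon]$, and $N=\#\{j:r_j\le1/2\}$ satisfies
\[
N_k(\Lambda-\varepsilon)-o(k)\le N\le N_k(\Lambda+\varepsilon)+o(k).
\]

\pf Write $\Phi(t)=\sum_{j\le k}\max(\lambda_j,t)$, and let $P$ project onto $F$. Fix $\tau\ge\lambda_+$ and a small $\eta>0$. Put
\[
A=\{j:r_j\le1-\eta\},\qquad \bar r_j=\max(r_j,\eta),\qquad V=\sum_{j\in A}\beta(\bar r_j)x_jx_j^T .
\]
Since $\tr(PC)\le C_1k$, we have $|A|=O(k/\eta)$ and $N=O(k)$.

For $j\in A$, the inequality $2r_j\ge r_j^2/\bar r_j+\bar r_j$ holds up to an error of $\eta$, and the error is present only when $r_j<\eta$. For $j\notin A$, we have $2(\|x_j\|-r_j)\le(1+\eta+o(1))\|Px_j\|^2$. Summing and using Theorem 3(d), we obtain
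\begin{equation}\label{gain}
\Phi(\Lambda)\le\tr P(C+V)-\sum_{j\in A}\zeta(\bar r_j)+O(\eta k)+o(k).
\end{equation}

Let $B=(\tau-C)_+$, the positive part. Then $\tr P(C+V)\le\Phi(\tau)+\tr(V-B)_+$. We bound the last trace by the Birman--Schwinger counting argument. Put $D=\diag(\beta(\bar r_j))_{j\in A}$. By congruence, the number of eigenvalues of $V-B$ above $t>0$ equals the number of eigenvalues above $1$ of
\[
D^{1/2}X_A^T(B+t)^{-1}X_AD^{1/2}=T(\tau+t)D+o(1).
\]
The equality is \eqref{rip}, and it is uniform for $t$ in compact subsets of $(0,\infty)$. The count never exceeds $|A|$, and it vanishes for $t>\|V\|=O(1/\eta)$. The function $T$ is strictly decreasing, and $\beta(r)T(\tau+t)>1$ exactly when $\tau+t<\lambda^*(r)$. Integrating over $t$ gives
\[
\tr(V-B)_+\le\sum_{j\in A}(\lambda^*(\bar r_j)-\tau)_++o(k).
\]
Substituting into \eqref{gain} yields
\begin{equation}\label{stability}
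\Phi(\Lambda)-\Phi(\tau)\le\sum_{j\in A}\max\{\gamma(\bar r_j)-\tau,\,-\zeta(\bar r_j)\}+O(\eta k)+o(k).
\end{equation}

Take $\tau=\max(\Lambda,\lambda_+)$. The left side is $o(k)$, since $\lambda_k\ge\lambda_+-o(1)$. By Lemma 5 every summand is negative, and the summands with $r_j\in[\varepsilon,1-\varepsilon]$ are bounded away from zero, independently of $\eta<\varepsilon$. Letting $n\to\infty$ and then $\eta\to0$ proves the first assertion.

That assertion holds for every $\varepsilon$. So $A$ has $N+o(k)$ elements, and all but $o(k)$ of them have $\bar r_j=\eta$. Since $\gamma(0+)=\Lambda$, letting $\eta\to0$ in \eqref{stability} gives
\[
\Phi(\Lambda)-\Phi(\tau)\le N(\Lambda-\tau)+o(k)\qquad\text{for every }\tau\ge\lambda_+ .
\]
The choice $\tau=\max(\Lambda+\varepsilon,\lambda_+)$ gives the upper bound on $N$. The choice $\tau=\Lambda-\varepsilon$ gives the lower bound when $\Lambda-\varepsilon\ge\lambda_+$. Otherwise $N_k(\Lambda-\varepsilon)=0$ for large $n$. $\square$

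\head{Theorem 4.} Let $X$ follow \eqref{model}, with $k\to\infty$ and $k=o(n)$. Fix $\varepsilon\in(0,1/2)$. With probability tending to one, Theorem 3(d) holds for $\OPT_k^+$, and every minimizer $Z$ over $\cZ_k^+$ satisfies
\begin{align*}
\#\{j:\|x_j-z_j\|\le\varepsilon\}&\ge N_k(\Lambda-\varepsilon)-\varepsilon k,\\
\#\{j:\|x_j-z_j\|\le1-\varepsilon\}&\le N_k(\Lambda+\varepsilon)+\varepsilon k .
\end{align*}

\pf Lemma 1 gives $\cZ_{k-1}\subset\cZ_k^+\subset\cZ_k$. Since $k\to\infty$, Theorem 3(d) gives $\OPT_k^+=\OPT_k+o(k)$. Let $F$ be a $k$-dimensional subspace containing $\col Z$. Then Lemma 8 applies to $F$, and the nonnegative numbers $\|x_j-z_j\|-\dist(x_j,F)$ have sum $o(k)$. Both bounds follow. $\square$

\head{Corollary 2.} Let $n/m\to\delta\in(0,\infty)$ and $1\le k=o(n)$.
\begin{enumerate}
\item[(i)] Let $X$ have i.i.d.\ entries as in Corollary 1. With probability tending to one, every minimizer over $\cZ_k$ memorizes $k$ columns if $\delta<1/4$, and none if $\delta>1/4$.
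\item[(ii)] Let the columns be i.i.d.\ centered Gaussian with covariance proportional to $I+\theta v_1v_1^T$, where $\theta>0$ is fixed. Let $\delta<1/4$, and put $\theta_*=(1+\sqrt{1-4\delta})/(2\delta)$. The projection $P$ onto an optimal subspace satisfies, in probability,
\[
\|Pv_1\|^2\longrightarrow
\begin{cases}
0,&\theta<\theta_*,\\[2pt]
\dfrac{\delta\theta^2-1}{\delta\theta^2+\theta},&\theta>\theta_* .
\end{cases}
\]
\end{enumerate}

\pf Normalize the data as in \eqref{model}, so that $\Lambda\to2+\delta$. In (i), both $\lambda_1$ and $\lambda_k$ tend to $(1+\sqrt\delta)^2$ \cite{mp,ybk}. This is less than $2+\delta$ when $\delta<1/4$, and greater when $\delta>1/4$. Apply Theorem 3(b).

For (ii) we use the known limits for PCA \cite{bs,bgn}. If $\theta>\delta^{-1/2}$, then
\[
\lambda_1\to(1+\theta)(\delta+1/\theta),\qquad \ip{u_1}{v_1}^2\to\frac{\delta\theta^2-1}{\delta\theta^2+\theta}.
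\]
Otherwise $\lambda_1\to(1+\sqrt\delta)^2$, and in both cases $\lambda_2\to(1+\sqrt\delta)^2$. The limit of $\lambda_1$ crosses $2+\delta$ at $\theta_*$. By Theorem 3, $\ell=0$ below $\theta_*$, while above it $\ell=1$ and $P_0=u_1u_1^T+o(1)$. The memorized columns contribute nothing in the limit, because $X_S$ is nearly an isometry and
\[
\|X_S^Tv_1\|^2\le\sigma_1\Big(k\sum_j\xi_{1j}^4\Big)^{1/2}\to0 .\qquad\square
\]

Since $\theta_*>\delta^{-1/2}$, PCA correlates with the signal throughout the interval $(\delta^{-1/2},\theta_*)$, where the L21 optimum does not. At $\theta_*$ the squared L21 overlap jumps from $0$ to $(\theta_*-2)/(2\theta_*-1)$.

\section{Comparison with Experimental Results}

We ran no new experiments. Rhodes and Jiang \cite{rj} factor random mixed-sign matrices with $m=10{,}000$ and $n=128$. At this shape the asymptotic bound on $\kappa$ in Corollary 1 is about $1.26$, within the range of both Theorems 1 and 2.

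Suppose that we store $k$ arbitrary columns and project the others onto their span. Each of the other columns keeps about a fraction $1-k/m$ of its squared norm as error. The normalized L21 loss (NL21) and normalized Frobenius loss (NFL) should then be close to
\[
(1-k/n)\sqrt{1-k/m}\qquad\text{and}\qquad\sqrt{(1-k/n)(1-k/m)} .
\]
The table compares these values with the unparenthesized entries for L21 SNF in Table 1 of \cite{rj}.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$k$ & NL21, reported & NL21, memorization & NFL, reported & NFL, memorization\\
\hline
64 & 0.498 & 0.4984 & 0.704 & 0.7048\\
32 & 0.749 & 0.7488 & 0.865 & 0.8646\\
16 & 0.874 & 0.8743 & 0.935 & 0.9347\\
8 & 0.937 & 0.9371 & 0.968 & 0.9679\\
\hline
\end{tabular}
\end{center}

All eight values agree to within $0.001$, with no fitted parameter. Our theorems concern global minimizers, so this comparison proves nothing about the iterates of that algorithm. It does strongly suggest that the reported gain over the squared loss came from storing $k$ columns. At the same shape, Corollary 2 puts the L21 recovery threshold at $\theta_*\approx77$, against about $8.8$ for PCA.

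\section{Discussion}

In the high-dimensional model \eqref{model}, the L21 optimum uses each dimension either for a principal component or for a copy of one data point. The number $\Lambda=2+n\tr\Sigma^2$ decides between the two. For sufficiently well-conditioned matrices, copying is optimal at every rank and for all column norms, with or without the sign constraint on $H$. A lower L21 training loss on tall data is therefore not in itself evidence that shared structure has been found.

Several questions remain open. The best constant in Theorem 2 lies between $4/3$ and $2$, since the example in Theorem 1 has nonnegative coefficients. For white noise with $k$ proportional to $n$, we prove memorization only for $\delta<1/9$. Finally, model \eqref{model} excludes gross outliers and diverging sample eigenvalues, and the sharp rule in their presence is still to be determined.

\end{document}
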